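\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gi}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\theoremstyle{plain}
\newtheorem{prop}[rem]{Proposition}
\newtheorem{lem}[rem]{Lemma}
\newtheorem{theo}[rem]{Theorem}
\newtheorem{cor}[rem]{Corollary}
\numberwithin{equation}{section}

\title{Logarithmic worst-case rates for estimating the L\'evy density of compound Poisson moving averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
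\maketitle

\begin{abstract}
A compound Poisson moving average random field with a known, bounded and compactly supported kernel is observed at $n$ sites of mutual distance at least $\Delta$. Gl\"uck, Roth and Spodarev estimate the L\'evy density of the integrator at a polynomial rate, provided that the multiplier of the associated integral equation has a polynomial lower bound. We determine the worst-case rate without this assumption, on weighted Sobolev balls of order $\alpha$. Every nonzero, nonnegative H\"older kernel admits the $L^2$-rate $(\log n)^{-\alpha}$. For each finite $r$, some $C^r$ kernel has a minimax risk of exactly this order along a subsequence. Moreover, there is a radially decreasing $C^\infty$ kernel with zero-free multiplier whose minimax risk is $(\log n)^{-\alpha+o(1)}$ along all $n$. We also find the worst-case rates for kernels with sharper peaks. The kernels in the lower bounds are supported in a ball of diameter $\Delta$.
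\end{abstract}

\section{Introduction}

Let $\Lambda=\sum_i x_i\delta_{s_i}$, where $(s_i,x_i)$ is a Poisson process on $\R^d\times\R$ with intensity $v_0(x)\,ds\,dx$ and $v_0$ is an integrable L\'evy density. A known bounded function $f$ with bounded support defines the moving average random field
\[
X(t)=\int_{\R^d}f(t-s)\,\Lambda(ds),\qquad t\in\R^d .
\]
With $u(x)=x$, the L\'evy density $v_1$ of $X(0)$ satisfies
\begin{equation}\label{eq:main}
uv_1=\Gi(uv_0),\qquad (\Gi\varphi)(x)=\int_{\supp f}\sgn (f(s))\,\varphi\Big(\frac{x}{f(s)}\Big)\,ds ,
\end{equation}
where $\supp f=\{f\ne0\}$. Gl\"uck, Roth and Spodarev \cite{GRS} showed that the Fourier transform on the multiplicative group $\R\setminus\{0\}$ turns $\Gi$ into multiplication by two functions $m_+$ and $m_-$. If these are nonzero almost everywhere, a consistent estimator of $uv_1$ yields one of $uv_0$ \cite[Theorem 2.7]{GRS}. If
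\begin{equation}\label{eq:poly}
|m_\pm(t)|\ge \frac{\gamma}{1+|t|^{\alpha_1}},\qquad t\in\R,
\end{equation}
and $uv_1$ is smooth enough, polynomial rates for $uv_1$ yield polynomial rates for $uv_0$ \cite[Corollary 2.9]{GRS}.

Condition \eqref{eq:poly} is a lower bound for an oscillatory integral, and it is verified in \cite{GRS} for explicit kernels. Can it be replaced by a visible property of $f$, such as positivity, smoothness or unimodality? If not, which rate do such properties guarantee?

\subsection*{Minimax rates for $v_0$}

Let $\Risk_n(f)$ be the minimax $L^2$-risk for $uv_0$ over a weighted Sobolev ball of order $\alpha$, when $X$ is observed at $n$ sites of mutual distance at least $\Delta$. Precise definitions are in Section~\ref{sec:notation}. For simplicity, let $f\ge0$ and $\|f\|_\infty=1$ in this summary. We prove the following.
\begin{itemize}
\item[(a)] If $f$ is H\"older continuous, then $\Risk_n(f)=O((\log n)^{-\alpha})$. Nothing is assumed about $m_\pm$.
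\item[(b)] For each $r\in\N$ there is a kernel $f\in C^r$ with $\limsup_n(\log n)^{\alpha}\Risk_n(f)>0$. There is also a kernel $f\in C^\infty$ such that, for all large $n$,
\[
c\,(\log n)^{-\alpha}(\log\log n)^{-2\alpha}\le\Risk_n(f)\le C(\log n)^{-\alpha}.
\]
\item[(c)] More generally, suppose that $\int f^\sigma\,ds\ge e^{-C\Omega(\sigma)}$ for large $\sigma$, where $\Omega(T)$ increases and $\Omega(T)/T$ decreases. Then $\Risk_n(f)=O(T_n^{-\alpha})$, where
\begin{equation}\label{eq:balance}
T_n\,\Omega(T_n)=\log n\,\log\log n .
\end{equation}
For each such $\Omega$ with $\log\log T=O(\Omega(T))$ and $\Omega(T)=o(T)$, some kernel attains this order along a subsequence. For $\Omega(T)=T^\theta$, $0<\theta<1$, some kernel attains it for all large $n$.
\end{itemize}
The kernels in the lower bounds are continuous and radially decreasing, and their multipliers have no zeros. So the consistency theorem of \cite{GRS} applies to them. For these kernels $uv_1$ can be estimated at a polynomial rate, but $uv_0$ cannot, by any method.

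\begin{rem}\label{rem:scope}
The kernels in the lower bounds are supported in a ball of diameter $\Delta$, so that the observations are independent. If the same kernel is sampled on a finer grid, the joint law may carry more information, and we claim no minimax lower bound there. However, we prove the same lower bounds for the modulus of stability of \eqref{eq:main}. These do not involve the sites. They limit every method whose only input is an $L^2$-approximation of $uv_1$ of given accuracy.
\end{rem}

We now turn to earlier work. Simple functions $f$ are treated in \cite{KRSW}. Logarithmic rates for moving averages occur in \cite{BPW}, and logarithmic lower bounds for a parametric family of kernels in \cite{BOP}. There they are caused by a Gaussian component of $\Lambda$. In our setting the characteristic function of $X(0)$ is bounded away from zero, and the kernel alone causes the slow rate.

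In logarithmic coordinates, \eqref{eq:main} is a deconvolution problem. In density deconvolution, consistency holds if the characteristic function of the error is nonzero almost everywhere \cite{Dev}. Polynomial rates are known when its zeros and its decay have a prescribed structure \cite{DM,BG}. The closest results that we know of without such structure are logarithmic upper bounds. Meister \cite{Mei} obtains them by analytic continuation for compactly supported targets, and Trong et al.\ \cite{TPTT} by measuring the set on which an entire characteristic function is small. Our upper bound combines these two ideas for targets with unbounded support. We are not aware of an earlier determination of the worst case over smooth kernels, or of the relation \eqref{eq:balance}.

\subsection*{Stability of the integral equation}

Relation \eqref{eq:balance} comes from comparing two lengths. Put $L=\log n$. By the Poisson inequality, the part of $[-T,T]$ on which $|m_\pm|\le e^{-L}$ has measure $O(T\Omega(T)/L)$. The transform of $uv_0$ is holomorphic in a strip, so data of accuracy $e^{-L}$ can be continued across gaps whose length is a small multiple of $\log L$.

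That deep and wide gaps obstruct the inversion of a convolution is a classical idea \cite{Ehr}. The difficulty is to produce gaps as large as the Poisson inequality allows. The multiplier has to be the transform of a \emph{positive} measure, and this measure has to be the image of Lebesgue measure under a \emph{smooth} function. We construct a probability measure on $[0,\infty)$ with an atom at the origin whose Laplace transform is smooth up to the imaginary axis and has a singular inner factor. The kernel is then obtained from the quantile function of an infinite convolution of rescaled copies of this measure.

\subsection*{Organization of the paper}

Section~\ref{sec:stat} contains the statistical results. They are deduced from two theorems on equation \eqref{eq:main}, which are proved in Section~\ref{sec:equation}: a stability estimate (Theorem~\ref{theo:stability}) and the construction of the kernels (Theorem~\ref{theo:construction}).

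\section{Estimation of the L\'evy density}\label{sec:stat}

\subsection{Notation}\label{sec:notation}

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\R)$ and $L^1(\R)$. Further, $\widehat w(t)=\int e^{-ity}w(y)\,dy$ and $\|w\|_{H^\alpha}^2=\frac1{2\pi}\int(1+t^2)^\alpha|\widehat w(t)|^2dt$. Constants $c,C>0$ may change from line to line, and $\asymp$ means equality up to bounded factors.

A \emph{kernel} is a measurable function $f:\R^d\to[-\rho,1]$, for some $\rho\in[0,1)$, with bounded support and essential supremum $1$. Up to scaling, this covers all nonzero bounded $f\ge0$ with bounded support. Some asymmetry is needed, because $\Gi$ is not injective for odd $f$. Let $\kappa$ be the volume of $\supp f$. The functions
\[
M_+(z)=\int_{\supp f}\sgn(f(s))\,|f(s)|^z\,ds,\qquad M_-(z)=\int_{\supp f}|f(s)|^z\,ds
\]
are holomorphic and bounded by $\kappa$ for $\Re z>0$. The multipliers of \cite{GRS} are $m_\pm(t)=M_\pm(\frac12-it)$. For $\varphi\in L^2(\R)$ put
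\[
\varphi_\pm(y)=2^{-1/2}e^{y/2}\big(\varphi(e^y)\pm\varphi(-e^y)\big),\qquad y\in\R .
\]
Substitution in \eqref{eq:main} gives the diagonalization of \cite[Theorem 3.4]{GRS} in the form
\begin{equation}\label{eq:diag}
\|\varphi\|^2=\|\varphi_+\|^2+\|\varphi_-\|^2,\qquad \widehat{(\Gi\varphi)_\pm}=m_\pm\,\widehat{\varphi_\pm}.
\end{equation}

Fix $\alpha,\eta,R>0$ and let
\begin{align*}
\W&=\big\{\varphi\in L^2(\R):\ \|\varphi_\pm\|_{H^\alpha}+\|e^{\eta|\cdot|}\varphi_\pm\|\le R\text{ for both signs}\big\},\\
\V&=\big\{v\ge0:\ \|v\|_1\le R,\ uv\in\W\big\}.
\end{align*}
Smoothness is thus measured in logarithmic coordinates, as in \cite{GRS}. The weight says that $\varphi\in L^2(\R,|x|^{\pm2\eta}dx)$. For instance, the density $v_0(x)=(\pi x)^{-1/2}e^{-x}$, $x>0$, used in the examples of \cite{GRS}, has $(uv_0)_\pm(y)=(2\pi)^{-1/2}\exp(y-e^y)$. It belongs to $\V$ for every $\alpha$ and every $\eta<1$ if $R$ is large.

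Fix $\Delta>0$ and, for each $n$, sites $t_1,\dots,t_n\in\R^d$ with $|t_i-t_j|\ge\Delta$ for $i\ne j$. No constant below depends on the choice of the sites. The minimax risk and the modulus of stability are
\begin{align*}
\Risk_n(f)&=\inf_{\tilde\varphi}\ \sup_{v_0\in\V}\big(\E\|\tilde\varphi-uv_0\|^2\big)^{1/2},\\
\omega_f(\varepsilon)&=\sup\big\{\|\varphi-\varphi'\|:\ \varphi,\varphi'\in\W,\ \|\Gi(\varphi-\varphi')\|\le\varepsilon\big\},
\end{align*}
where the infimum runs over all estimators based on $X(t_1),\dots,X(t_n)$.

A \emph{gauge} is a continuous nondecreasing function $\Omega:[1,\infty)\to[1,\infty)$ such that $\Omega(T)/T$ is nonincreasing. A kernel $f$ \emph{has gauge} $\Omega$ if, for some $C$,
\begin{equation}\label{eq:gauge}
M_+(\sigma)\ge e^{-C\Omega(\sigma)}\qquad\text{for all large real }\sigma .
\end{equation}
The same bound then holds for $M_-(\sigma)\ge M_+(\sigma)$. For large $L$, let $T_\Omega(L)$ be the solution $T$ of
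\[
T\,\Omega(T)=L\log L .
\]
Then $c\sqrt L\le T_\Omega(L)\le L\log L$. Since $\Omega$ is nondecreasing, $T\Omega(T)\asymp L\log L$ implies $T\asymp T_\Omega(L)$. In particular, $T_\Omega(cL)\asymp T_\Omega(L)$ for fixed $c>0$.

\subsection{An estimator for $v_0$}

We use a minimum distance estimator, in the spirit of \cite{NR}. The Mellin identity in the next proof also underlies the method of \cite{BPW}.

\begin{prop}\label{prop:first-step}
For every kernel $f$ there are an estimator $\tilde v_0$ with values in $\V$ and constants $\gamma,C>0$ such that
\[
\sup_{v_0\in\V}\Prob\big(\|\Gi(u\tilde v_0)-uv_1\|>Cn^{-\gamma}\big)\le Cn^{-1/2}.
\]
\end{prop}

\begin{proof}
If $v_0=v\in\V$, the characteristic function of $X(0)$ is $\psi_v=e^{\Psi_v}$, where
\[
\Psi_v(y)=\int_{\supp f}\int_\R\big(e^{iyxf(s)}-1\big)v(x)\,dx\,ds .
\]
Put $\beta=\frac12+\frac12\min(\eta,1)$. By the Cauchy--Schwarz inequality,
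\[
\int|x|^\beta v(x)\,dx\le\sqrt2\int e^{(\beta-1/2)y}\big(|(uv)_+(y)|+|(uv)_-(y)|\big)\,dy\le C .
\]
Hence $\Psi_v(0)=0$, $|\Psi_v|\le C$ and $|\Psi_v(y)-\Psi_v(y')|\le C|y-y'|^\beta$, uniformly on $\V$.

Let $\|\psi\|_*^2=\int_0^\infty|\psi(y)|^2(1+y)^{-2}dy$. Suppose that $v,v'\in\V$ satisfy $\|\psi_v-\psi_{v'}\|_*\le D$ for a small $D>0$. Put $Y=D^{-1/4}$, $\Theta=\Psi_v-\Psi_{v'}$ and $\varphi=u(v-v')$. The function $\psi_v-\psi_{v'}$ is bounded and $\frac12$-H\"older with uniform constants. If its modulus equals $h$ at some $y\in[0,Y]$, then it is at least $h/2$ on $[y,y+ch^2]$, so $h^4\le CY^2D^2$. As $|\psi_{v'}|\ge c$, we get $|e^\Theta-1|\le CD^{3/8}$ on $[0,Y]$. Since $\Theta$ is continuous and $\Theta(0)=0$, also $|\Theta|\le CD^{3/8}$ there. Splitting the next integral at $1/Y$ and $Y$ gives
\[
I:=\int_0^\infty|\Theta(y)|\,y^{-3/2}dy\le C\big(Y^{1/2-\beta}+Y^{1/2}D^{3/8}+Y^{-1/2}\big)\le CD^{\gamma_1},\qquad \gamma_1=\tfrac14\big(\beta-\tfrac12\big).
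\]

For $z=\frac12-it$, consider the classical integrals
\[
c_+=\int_0^\infty\frac{\sin y}{y^{1+z}}\,dy=\frac{\Gamma(1-z)}{z}\sin\frac{\pi z}2,\qquad
c_-=\int_0^\infty\frac{1-\cos y}{y^{1+z}}\,dy=\frac{\Gamma(1-z)}{z}\cos\frac{\pi z}2 .
\]
Both have modulus $\sqrt{\pi/2}\,/|z|$, because $|\Gamma(\frac12+it)|^2=\pi/\cosh\pi t$. We have $\sqrt2\,\widehat{\varphi_+}(t)=\int\sgn(x)|x|^z(v-v')\,dx$ and $\sqrt2\,\widehat{\varphi_-}(t)=\int|x|^z(v-v')\,dx$. So Fubini's theorem yields
\[
\int_0^\infty\frac{\Im\Theta(y)}{y^{1+z}}\,dy=\sqrt2\,c_+m_+(t)\widehat{\varphi_+}(t),\qquad
\int_0^\infty\frac{\Re\Theta(y)}{y^{1+z}}\,dy=-\sqrt2\,c_-m_-(t)\widehat{\varphi_-}(t).
\]
Thus $|m_\pm(t)\widehat{\varphi_\pm}(t)|\le|z|I$. Use this bound for $|t|\le T:=D^{-\gamma_1/2}$ and the Sobolev bound for $|t|>T$. By \eqref{eq:diag}, there is $\gamma_2>0$ such that
\begin{equation}\label{eq:holder}
\|\Gi\varphi\|^2\le C\big(T^3I^2+T^{-2\alpha}\big)\le CD^{\gamma_2}.
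\end{equation}

Now let $\tilde\psi(y)=\frac1n\sum_je^{iyX(t_j)}$. For each $j$, the variables $X(t_i)$ and $X(t_j)$ are independent for all but a bounded number of $i$. Hence $\E\|\tilde\psi-\psi_{v_0}\|_*^2\le C/n$. Choose a sequence in $\V$ whose characteristic functions are $\|\cdot\|_*$-dense in $\{\psi_v:v\in\V\}$. Let $\tilde v_0$ be its first member $v$ for which $\|\tilde\psi-\psi_v\|_*$ is within $n^{-1/2}$ of the infimum over $\V$. By Markov's inequality, $\|\psi_{\tilde v_0}-\psi_{v_0}\|_*\le3n^{-1/4}$ outside an event of probability at most $Cn^{-1/2}$. Apply \eqref{eq:holder} with $D=3n^{-1/4}$.
\end{proof}

\begin{theo}\label{theo:upper}
If the kernel $f$ has gauge $\Omega$, then $\Risk_n(f)\le C\,T_\Omega(\log n)^{-\alpha}$ for all large $n$.
\end{theo}

\begin{proof}
The set $\W$ is bounded in $L^2(\R)$, so Proposition~\ref{prop:first-step} gives
\[
\E\|u\tilde v_0-uv_0\|^2\le\omega_f(Cn^{-\gamma})^2+Cn^{-1/2}.
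\]
The assertion follows from Theorem~\ref{theo:stability} below.
\end{proof}

\begin{cor}\label{cor:upper}
Every kernel satisfies $\Risk_n(f)=O\big((\log n\log\log n)^{-\alpha/2}\big)$. Every H\"older continuous kernel satisfies $\Risk_n(f)=O\big((\log n)^{-\alpha}\big)$.
\end{cor}

\begin{proof}
We have $M_+(\sigma)\ge\int_{\{f>0\}}f^\sigma ds-\kappa\rho^\sigma$. The integral is at least $c\big(\frac{1+\rho}2\big)^\sigma$, so every kernel has gauge $\Omega(T)=T$. If $f$ is H\"older continuous with exponent $\tau$, then $f\ge1-1/\sigma$ on a ball of radius $c\sigma^{-1/\tau}$, and the integral is at least $c\sigma^{-d/\tau}$. So $f$ has gauge $\Omega(T)=1+\log T$, for which $T_\Omega(L)\asymp L$.
\end{proof}

\subsection{Lower bounds}

Call a kernel $f$ a \emph{bump} if it is continuous and nonnegative, $f(s)$ is a nonincreasing function of $|s|$, $\supp f=\{|s|<\Delta/2\}$, and $M_+=M_-$ has no zero in $\Re z>0$. In particular, the multipliers $m_\pm$ of a bump vanish nowhere. The bumps in the next two theorems exist for all $d$ and $\Delta$, and they do not depend on $\alpha,\eta,R$.

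\begin{theo}\label{theo:sharp}
Let $\Omega$ be a gauge with $\log\log T=O(\Omega(T))$ and $\Omega(T)=o(T)$. There is a bump $f$ with gauge $\Omega$ such that
\[
0<\limsup_{n\to\infty}\,T_\Omega(\log n)^{\alpha}\,\Risk_n(f)<\infty .
\]
If $\Omega(T)=O(\log T)$, one can take $f\in C^r(\R^d)$ for any prescribed $r\in\N$. If $\Omega(T)=o(\log T)$, one can take $f\in C^\infty(\R^d)$. The same assertions hold with $\omega_f(1/n)$ in place of $\Risk_n(f)$.
\end{theo}

\begin{theo}\label{theo:all-n}
\begin{itemize}
\item[(a)] There is a bump $f\in C^\infty(\R^d)$ such that, for all large $n$,
\[
c\,(\log n)^{-\alpha}(\log\log n)^{-2\alpha}\le\Risk_n(f)\le C(\log n)^{-\alpha}.
\]
\item[(b)] For every $\theta\in(0,1)$ there is a bump $f$ with gauge $T^\theta$ such that, for all large $n$,
\[
\Risk_n(f)\asymp(\log n\,\log\log n)^{-\alpha/(1+\theta)} .
\]
\end{itemize}
The same assertions hold with $\omega_f(1/n)$ in place of $\Risk_n(f)$.
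\end{theo}

Thus neither exponent in Corollary~\ref{cor:upper} can be increased.

\begin{proof}[Proof of Theorems \ref{theo:sharp} and \ref{theo:all-n}]
The upper bounds follow from Theorems~\ref{theo:upper} and~\ref{theo:stability}, since a smooth kernel has gauge $1+\log T$.

For the lower bounds, let $f$ be the bump that Theorem~\ref{theo:construction} assigns to a sequence $(a_k)$, and use the notation $A$, $v^{(k)}$, $\varphi_k$ of that theorem. The observations are i.i.d.\ compound Poisson variables. By \eqref{eq:main}, their L\'evy densities under $v_0=v^{(0)}$ and $v_0=v^{(k)}$ have $L^1$-distance $\|u^{-1}\Gi\varphi_k\|_1$. Couple the two samples by letting them share the jumps that belong to the minimum of the two L\'evy densities. They then differ with probability at most $n\|u^{-1}\Gi\varphi_k\|_1$. If this is at most $\frac12$, the two expected losses of any estimator add up to at least $\|\varphi_k\|/2$. Likewise, $\|\Gi\varphi_k\|\le1/n$ implies $\omega_f(1/n)\ge\|\varphi_k\|$. Hence there is $c_1>0$ such that, for all large $k$ with $a_k\ge1$,
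\begin{equation}\label{eq:two-point}
\log n\le c_1a_k2^k/k\quad\Longrightarrow\quad\min\big\{\Risk_n(f),\,\omega_f(1/n)\big\}\ge c\,2^{-\alpha k}.
\end{equation}
It remains to choose $(a_k)$.

\emph{Theorem~\ref{theo:sharp}.} Since $\Omega(T)\to\infty$ and $\Omega(T)/T\to0$, there are $k_1<k_2<\dots$ such that the numbers $T_i=2^{k_i}$ satisfy
\[
\Omega(T_{i+1})\ge2\Omega(T_i),\qquad \frac{\Omega(T_{i+1})}{T_{i+1}}\le\frac{\Omega(T_i)}{2T_i}.
\]
Fix $\varepsilon>0$. Let $a_{k_i}=\lfloor\varepsilon\Omega(T_i)\rfloor$, and let $a_k=0$ for all other $k$. Summing two geometric series, over $T_i\le T$ and over $T_i>T$, gives $A(T)\le4\varepsilon\Omega(T)$. By Theorem~\ref{theo:construction}(a) and (b), $f$ has gauge $\Omega$, and it has the asserted smoothness if $\varepsilon$ is small. Put $n_i=\lfloor\exp(c_1a_{k_i}T_i/k_i)\rfloor$ and $L_i=\log n_i$. Then $\log L_i\asymp k_i$ and $L_i\log L_i\asymp T_i\Omega(T_i)$. Therefore $T_\Omega(L_i)\asymp T_i$, and \eqref{eq:two-point} gives the claim along $(n_i)$.

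\emph{Theorem~\ref{theo:all-n}(a).} Let $k_1=2$ and $k_{i+1}=k_i+\lceil\log_2k_i\rceil$. Put $a_{k_i}=1$, and $a_k=0$ otherwise. The set $\{k_i\}$ has density zero, so $A(T)=o(\log T)$ and $f\in C^\infty$. For large $n$, let $i$ be the last index with $c_12^{k_i}/k_i<\log n$. Then $k_i\le C\log\log n$, and \eqref{eq:two-point} applies to $k=k_{i+1}$, for which
\[
2^{k}\le2k_i2^{k_i}\le C\log n\,(\log\log n)^2 .
\]

\emph{Theorem~\ref{theo:all-n}(b).} Let $a_k=\lceil2^{\theta k}\rceil$. Then $A(T)\le CT^\theta$, so $f$ has gauge $T^\theta$. The smallest $k$ with $c_1a_k2^k/k\ge\log n$ satisfies $2^{(1+\theta)k}\asymp\log n\log\log n$. Apply \eqref{eq:two-point} to this $k$.
\end{proof}

\begin{rem}
The lower bounds also yield examples with dependent observations. Let the sites lie in $\Delta\mathbb Z^d$, and replace a bump $f$ by a kernel that is a finite linear combination of the translates $f(\cdot-\Delta j)$, $j\in\mathbb Z^d$. Then $n$ observations of the new field are functions of at most $Cn$ lattice observations of the old one. So the lower bounds for $\Risk_n$ persist.
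\end{rem}

\section{The integral equation}\label{sec:equation}

This section uses the notation of Section~\ref{sec:notation}, but none of the statistical results.

\subsection{A stability estimate}

We use the Poisson inequality \cite[Chapter II]{Gar}: if $F$ is bounded and holomorphic on a half-plane or a strip, and continuous on its closure, then $\log|F|$ is at most the Poisson integral of its boundary values. The following consequence is a form of the two-constants theorem.

\begin{lem}\label{lem:strip}
Let $F$ be holomorphic near the strip $|\Im z|\le b$, with $|F|\le1$ on the strip. Then, for $x\in\R$,
\[
\log\frac1{|F(x)|}\ge\frac1{4\pi b}\int_\R e^{-\pi|t-x|/b}\log\frac1{|F(t)|}\,dt .
\]
\end{lem}

\begin{proof}
Let $U=\log(1/|F|)\ge0$. In a strip of width $b$, the Poisson kernel of either edge, seen from the middle line, is $P(t)=(2b\cosh(\pi t/b))^{-1}$. Apply the Poisson inequality in $0<\Im z<b$ and in $|\Im z|<b/2$, discarding one edge each time. On the real line this gives $U(\cdot+ib/2)\ge P*U$ and $U\ge P*U(\cdot+ib/2)$. Hence $U\ge P*P*U$. Finally,
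\[
(P*P)(t)\ge\frac{e^{-\pi|t|/b}}{4b^2}\int_\R e^{-2\pi|\xi|/b}\,d\xi=\frac{e^{-\pi|t|/b}}{4\pi b}.\qedhere
\]
\end{proof}

\begin{theo}\label{theo:stability}
If the kernel $f$ has gauge $\Omega$, then $\omega_f(e^{-L})\le C\,T_\Omega(L)^{-\alpha}$ for all large $L$.
\end{theo}

\begin{proof}
Let $\varphi$ be a difference of two elements of $\W$ with $\|\Gi\varphi\|\le e^{-L}$. Fix a sign, and write $w=\varphi_\pm$, $m=m_\pm$ and $M=M_\pm$. Put $b=\eta/2$. By the Cauchy--Schwarz inequality, $\widehat w$ is holomorphic in $|\Im z|<\eta$ and is bounded on $|\Im z|\le b$ by a constant $K=K(\eta,R)\ge1$.

Let $T=\delta\,T_\Omega(L)$, where $\delta\in(0,1)$ is chosen below and $L$ is large. The Poisson inequality in $\Re z>\frac12$ at the point $\frac12+2T$, together with \eqref{eq:gauge}, gives
\[
\int_{-2T}^{2T}\log\frac{\kappa}{|m(t)|}\,dt\le4\pi T\log\frac{\kappa}{M(\frac12+2T)}\le C_1T\,\Omega(T)\le C_1\delta L\log L,
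\]
where $C_1$ does not depend on $\delta$. So the set $\{|t|\le2T:|m(t)|\le\kappa e^{-L/4}\}$ has measure at most $4C_1\delta\log L$. By \eqref{eq:diag} and Chebyshev's inequality, the set $\{|m\widehat w|>\kappa e^{-3L/4}\}$ has measure at most $2\pi\kappa^{-2}e^{-L/2}\le1$. At all other points of $[-2T,2T]$ we have $|\widehat w|\le e^{-L/2}$.

Put $\ell=4C_1\delta\log L+2$, so that $\ell\le T$ for large $L$. For $|x|\le T$, the interval $[x,x+\ell]$ contains a set of measure $1$ on which $|\widehat w|\le e^{-L/2}$. Choose $\delta$ with $4\pi C_1\delta/b\le\frac12$. Lemma~\ref{lem:strip} yields
\[
\log\frac K{|\widehat w(x)|}\ge\frac{e^{-\pi\ell/b}}{4\pi b}\cdot\frac L2\ge c\sqrt L,\qquad|x|\le T .
\]
Consequently $\|w\|^2\le K^2Te^{-2c\sqrt L}+4R^2T^{-2\alpha}$. The first term is negligible because $T\le L\log L$.
\end{proof}

\subsection{A positive measure with a singular inner factor}

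Multiplying a singular inner function by a flat outer function makes it smooth up to the boundary; this device is standard, see \cite{TW}. The point of the next lemma is that it can be combined with positivity of the underlying measure and an atom at the origin.

\begin{lem}\label{lem:block}
There are $\lambda>0$ and a probability measure $\nu$ on $[0,\infty)$ with $\nu(\{0\})>0$ whose Laplace transform $G(z)=\int e^{-zy}\nu(dy)$ satisfies, for $\Re z>0$ and all $j\ge0$,
\[
0<|G(z)|\le C\exp\Big(-\Re\frac1{z-i\lambda}\Big),\qquad |G^{(j)}(z)|\le C_j(1+|z|)^{-j}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: a signed measure.} With principal square roots, let
\[
H(z)=\exp\Big(-\frac1z-\frac1{\sqrt z\sqrt{z+1}}\Big),\qquad\Re z\ge0,\ z\ne0,
\]
and $H(0)=0$. The argument of $\sqrt z\sqrt{z+1}$ has modulus less than $\pi/2$, and at most $3\pi/8$ if $|z|\le1$. Hence $|H(z)|\le\exp(-\Re\frac1z)\le1$ everywhere, and $|H(z)|\le\exp(-c|z|^{-1/2})$ for $|z|\le1$. Near $0$, each derivative of $H$ is $H$ times a function that grows at most like a power of $1/|z|$. So $H$ is $C^\infty$ on the closed half-plane.

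Since $\sqrt z\sqrt{z+1}=z\sqrt{1+1/z}$, the function $H$ extends holomorphically to a neighbourhood of $\infty$, with $H(\infty)=1$. It follows that $|H^{(j)}(z)|\le C_j(1+|z|)^{-j}$, and that
\[
H(z)=1+\frac{b_1}{z+1}+\frac{b_2}{(z+1)^2}+H_3(z),
\]
where $H_3$ and all its derivatives are $O((1+|z|)^{-3})$. The function $h_3(y)=\frac1{2\pi}\int H_3(it)e^{ity}dt$ is $C^1$, and it vanishes for $y<0$ by Cauchy's theorem. Integration by parts shows that $h_3$ and $h_3'$ decrease faster than any power. Thus $H$ is the Laplace transform of $\delta_0+h(y)\,dy$, where $h(y)=h_3(y)+(b_1+b_2y)e^{-y}$ for $y\ge0$. The function $h$ is real because $H$ is real on $(0,\infty)$.

\emph{Step 2: a majorant.} All convolutions in this proof are taken on $[0,\infty)$. The function $\bar h=2|h|+|h'|+|h|*|h|$ is bounded and decreases faster than any power. Put
\[
\phi(y)=\sum_{l\ge0}\epsilon_l\,e^{-2^{-l}y},\qquad \epsilon_l=e^2\sup_{y\ge2^l-1}(1+y)^2\,\bar h(y).
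\]
Then $\epsilon_l=O(2^{-jl})$ for every $j$, so $\phi$ is integrable and $|\phi'|\le\phi$. The term with $2^l\le1+y<2^{l+1}$ shows that $(1+y)^2\bar h(y)\le\phi(y)$. As a sum of exponentials, $\phi$ is log-convex, so $\phi(x)\phi(y-x)\le\phi(0)\phi(y)$ for $0\le x\le y$. Therefore
\begin{equation}\label{eq:majorant}
\bar h\le\phi,\qquad \bar h*\phi\le\phi(0)\,\phi .
\end{equation}

\emph{Step 3: positivity.} Let $h_\pm(y)=e^{\pm i\lambda y}h(y)$ and $g=h_++h_-+h_+*h_-$. Then $g$ is real, $|g|\le\bar h$, and $\delta_0+g$ has Laplace transform $H(z-i\lambda)H(z+i\lambda)$. Integrating by parts and using \eqref{eq:majorant}, we obtain
\[
|(h_\pm*\phi)(y)|\le\frac1\lambda\Big(|h(0)|\phi(y)+|h(y)|\phi(0)+\big((|h'|+|h|)*\phi\big)(y)\Big)\le\frac{3\phi(0)}\lambda\,\phi(y).
\]
Hence $|g*\phi|\le\lambda^{-1}\big(6\phi(0)+3\phi(0)^2\big)\phi$. Fix $\lambda$ so large that $|g*\phi|\le\phi/2$. Then
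\[
(\delta_0+g)*(\delta_0+2\phi)=\delta_0+\big(g+2\phi+2g*\phi\big)
\]
is a finite positive measure, since the bracket is at least $-\phi+2\phi-\phi=0$. Let $\nu$ be its normalization. Then
\[
G(z)=\nu(\{0\})\,H(z-i\lambda)\,H(z+i\lambda)\Big(1+2\sum_{l\ge0}\frac{\epsilon_l}{z+2^{-l}}\Big).
\]
The last factor has real part at least $1$. Its $j$-th derivative is $O((1+|z|)^{-j})$ for every $j\ge0$, because $|z+2^{-l}|\ge2^{-l-1}(1+|z|)$. All assertions now follow from Step 1.
\end{proof}

\subsection{Construction of the kernels}

\begin{theo}\label{theo:construction}
Let $(a_k)_{k\ge1}$ be nonnegative integers with $\sum_ka_k2^{-k}<\infty$, and put
\[
A(T)=\sum_{k\ge1}a_k\min(1,2^{-k}T).
\]
There is a bump $f$ with the following properties.
\begin{itemize}
\item[(a)] $\log(1/M_+(\sigma))\le C\big(A(\sigma)+\log\log\sigma\big)$ for large $\sigma$.
\item[(b)] For each $r\in\N$ there is $\varepsilon_r>0$, independent of $(a_k)$, such that $f\in C^r(\R^d)$ if $A(T)\le\varepsilon_r\log T$ for large $T$.
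\item[(c)] For all $\alpha,\eta,R>0$ there are $v^{(0)},v^{(1)},\ldots\in\V$ such that the functions $\varphi_k=u\,(v^{(k)}-v^{(0)})$ satisfy, for large $k$,
\[
\|\varphi_k\|\ge c\,2^{-\alpha k},\qquad \|\Gi\varphi_k\|+\|u^{-1}\Gi\varphi_k\|_1\le C\exp\big(-c\,a_k2^k/k\big).
\]
\end{itemize}
\end{theo}

\begin{proof}
\emph{Step 1: definition of $f$ and proof of (a).} Take $\nu$, $G$ and $\lambda$ from Lemma~\ref{lem:block}, and put $p_0=\nu(\{0\})$. The function
\[
G_k(z)=\frac{G(2^{-k}(z+k))}{G(2^{-k}k)}
\]
is the Laplace transform of a probability measure $\nu_k$ on $[0,\infty)$, obtained from $\nu$ by exponential tilting and scaling. The denominator lies in $[p_0,1]$. So $\nu_k(\{0\})\ge p_0$, and the mean $|G_k'(0)|$ of $\nu_k$ is at most $C2^{-k}$. With Jensen's inequality, this gives a constant $C_0>0$, depending only on $\nu$, such that
\[
-\log G_k(\sigma)\le C_0\min(1,2^{-k}\sigma),\qquad\sigma>0.
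\]

Let $S_1,S_2,\dots$ and $V$ be independent, where $S_k$ has law $\nu_k^{*a_k}$ and $\log V$ has the standard Cauchy law. The density
\[
p_V(y)=\frac1{\pi y(1+\log^2y)},\qquad y>0,
\]
of $V$ is strictly decreasing. The sum $S=\sum_kS_k$ has finite mean. Put $Z=S+V$. Since $\E e^{-\sigma S}\ge e^{-C_0A(\sigma)}$, we have
\begin{equation}\label{eq:small-ball}
\Prob(S<y)\ge e^{-C_0A(\sigma)}-e^{-\sigma y},\qquad y,\sigma>0 .
\end{equation}
By dominated convergence $A(\sigma)=o(\sigma)$, so $\Prob(S<y)>0$ for every $y>0$. The density $p$ of $Z$ satisfies
\begin{equation}\label{eq:density-below}
p(y)\ge p_V(y)\,\Prob(S<y)>0,\qquad y>0.
\end{equation}
Thus the distribution function $F$ of $Z$ is a homeomorphism from $[0,\infty)$ onto $[0,1)$. Define
\[
f(s)=q\big((2|s|/\Delta)^d\big),\qquad q(x)=\begin{cases}\exp(-F^{-1}(x)),&0\le x<1,\\0,&x\ge1.\end{cases}
\]
This function is continuous and radially decreasing, and $f(0)=1$. If $s$ is uniformly distributed on $\supp f$, then $-\log f(s)$ has the law of $Z$. Hence $M_\pm=\kappa\Phi$, where
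\[
\Phi(z)=\E e^{-zZ}=\Phi_V(z)\prod_{k\ge1}G_k(z)^{a_k},\qquad\Phi_V(z)=\E e^{-zV}.
\]
Let $\Re z>0$. The infinite product does not vanish, since its factors do not and $|1-G_k(z)|\le C2^{-k}|z|$. The function $\Phi_V$ is positive on the real axis. For $t\neq0$ we have $\Im\Phi_V(\sigma+it)=-\int_0^\infty e^{-\sigma y}p_V(y)\sin(ty)\,dy\ne0$, because $e^{-\sigma y}p_V(y)$ is strictly decreasing. So $f$ is a bump. Finally, $\Phi_V(\sigma)\ge e^{-1}\Prob(V\le1/\sigma)\ge c/\log\sigma$ for large $\sigma$, which proves (a).

\emph{Step 2: derivatives of $p$.} In Steps 2 and 3 we assume that $A(T)\le\varepsilon_r\log T$ for large $T$, where $\varepsilon_r=1/(8rC_0)$. For $\Re z>0$ we have $|z+k|\ge|z|$, so Lemma~\ref{lem:block} gives
\[
|z^jG_k^{(j)}(z)|\le C_j\min(1,2^{-k}|z|),\qquad j\ge1.
\]
Integration by parts gives
\[
\Big(z\frac d{dz}\Big)^j\Phi_V(z)=(-1)^j\int_\R e^{-ze^x}\,\frac{d^j}{dx^j}\frac1{\pi(1+x^2)}\,dx ,
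\]
and therefore $|z^j\Phi_V^{(j)}(z)|\le C_j$. For a finite product of functions $F_i$ with $|F_i|\le1$, the Leibniz rule yields
\[
\Big|z^j\Big(\prod_iF_i\Big)^{(j)}\Big|\le\sum_{\mathcal P}\prod_{B\in\mathcal P}\sum_i\big|z^{|B|}F_i^{(|B|)}\big|,
\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$. Apply this to the partial products of $\Phi$, which converge locally uniformly. We obtain
\[
|z^j\Phi^{(j)}(z)|\le C_j\big(1+A(|z|)\big)^j\le C_j'\log^j(2+|z|).
\]
Extend $p$ by zero to $\R$. The tempered distribution $y^{j+2}p^{(j)}$ has the Laplace transform
\[
\Big(-\frac d{dz}\Big)^{j+2}\big(z^j\Phi(z)\big)=O\big(|z|^{-2}\log^{j+2}(2+|z|)\big),
\]
which is integrable on each line $\Re z=\sigma>0$. By Fourier inversion, $e^{-\sigma y}y^{j+2}p^{(j)}(y)$ is a continuous function bounded by $C_j\sigma^{-1}\log^{j+2}(2+\sigma)$. Hence $p$ has a $C^\infty$ version on $(0,\infty)$, and the choice $\sigma=1/y$ gives
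\begin{equation}\label{eq:density-above}
|y^{j+1}p^{(j)}(y)|\le C_j\log^{j+2}(2+1/y),\qquad y>0,\ j\ge0 .
\end{equation}
This version satisfies \eqref{eq:density-below} everywhere, since the lower bound there is left-continuous.

\emph{Step 3: proof of (b).} Put $P(y)=yp(y)$ and $\mathsf D=y\frac d{dy}$. Differentiating the identity $q(F(y))=e^{-y}$ gives $q^{(j)}(F(y))=(P^{-1}\mathsf D)^je^{-y}$. By induction on $j\ge1$, this is a finite linear combination of terms
\[
P^{-(j+l)}\,(\mathsf D^{j_1}P)\cdots(\mathsf D^{j_l}P)\;\mathsf D^{j_0}e^{-y},\qquad 0\le l\le j-1,\quad j_0\ge1 .
\]
Since $|\mathsf D^{j_0}e^{-y}|\le Cye^{-y/2}$, the bounds \eqref{eq:density-below} and \eqref{eq:density-above} give
\[
|q^{(j)}(F(y))|\le C_j\,ye^{-y/2}\,(1+|\log y|)^{C_j}\,\Prob(S<y)^{-2j}.
\]
This tends to $0$ as $y\to\infty$. For small $y$, inequality \eqref{eq:small-ball} with $\sigma=y^{-2}$ gives $\Prob(S<y)\ge\frac12y^{1/(4r)}$. So for $j\le r$ the bound also tends to $0$ as $y\to0$. Therefore $q\in C^r[0,\infty)$, and its derivatives of orders $1,\dots,r$ vanish at $0$ and at $1$.

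It follows that $f$ is $C^r$ away from the origin. The radial profile $\tilde q(x)=q((2x/\Delta)^d)$ satisfies $\tilde q^{(i)}(x)=o(x^{r-i})$ as $x\to0$, for $1\le i\le r$. So each partial derivative of $f$ of order $j\in\{1,\dots,r\}$ is
\[
O\Big(\sum_{i=1}^j|\tilde q^{(i)}(|s|)|\,|s|^{i-j}\Big)=o(|s|^{r-j}),\qquad s\to0 .
\]
Hence $f\in C^r(\R^d)$.

\emph{Step 4: the alternatives.} Put $b=\eta+1$ and define a real even function $\chi$ by $\widehat\chi(t)=\delta_1\exp(-\cosh(t/b))$. On the strip $|\Im t|\le b$ we have $\Re\cosh(t/b)\ge\cos(1)\cosh(\Re t/b)$. Shifting the line of integration shows that $e^{\xi y}\chi(y)$ is a Schwartz function for $|\xi|\le b$. Choose $\delta_1>0$ so small that $|\chi(y)|\le1/\cosh(by)$. Let $\chi_k(y)=\chi(y)\cos(\lambda2^ky)$, and define nonnegative functions on $(0,\infty)$, extended by zero, through
\[
(uv^{(0)})(e^y)=\frac\delta{\cosh(by)},\qquad (uv^{(k)})(e^y)=\frac\delta{\cosh(by)}+\delta\,2^{-\alpha k}\chi_k(y),\quad k\ge1 .
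\]
We have $\|v^{(k)}\|_1\le C\delta$, $\|e^{y/2}\chi_k\|_{H^\alpha}\le C2^{\alpha k}$ and $e^{\eta|y|+y/2}/\cosh(by)\le2e^{-|y|/2}$. So all $v^{(k)}$ belong to $\V$ if $\delta$ is small. By the Riemann--Lebesgue lemma,
\[
4^{\alpha k}\|\varphi_k\|^2=\delta^2\int e^y\chi_k(y)^2\,dy\longrightarrow\frac{\delta^2}2\int e^y\chi(y)^2\,dy>0 .
\]
This proves the first inequality in (c).

\emph{Step 5: their images under $\Gi$.} Put $D_k(y)=\E\chi_k(y+Z)$ and $d_k(y)=\E\chi_k(y+S_k)$. The function $\Gi\varphi_k$ vanishes on $(-\infty,0)$, and $(\Gi\varphi_k)(e^y)=\kappa\delta2^{-\alpha k}D_k(y)$. As $D_k$ is an average of translates of $d_k$, we have $\|D_k\|_1\le\|d_k\|_1$. Moreover $e^y|D_k(y)|\le C$, because $Z\ge0$ and $e^y\chi(y)$ is bounded. Hence
\begin{equation}\label{eq:reduce}
\|u^{-1}\Gi\varphi_k\|_1+\|\Gi\varphi_k\|^2\le C\|d_k\|_1 .
\end{equation}

We have $|\widehat{d_k}(t)|=|\widehat{\chi_k}(t)|\,|G_k(it)|^{a_k}$, where $|G_k(it)|$ is even in $t$ and
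\[
\widehat{\chi_k}(t)=\tfrac12\big(\widehat\chi(t-\lambda2^k)+\widehat\chi(t+\lambda2^k)\big).
\]
By symmetry it suffices to treat the first of these two terms. If $|t-\lambda2^k|\le2bk$ and $k$ is large, Lemma~\ref{lem:block} gives
\[
|G_k(it)|\le C\exp\Big(-\frac{k2^k}{k^2+(t-\lambda2^k)^2}\Big)\le\exp(-c\,2^k/k).
\]
Outside this interval $|G_k(it)|\le1$, and the $L^2$-norm of $\widehat\chi(\cdot-\lambda2^k)$ there is at most $C\exp(-e^{2k}/4)$. For large $k$ we have $a_k\le2^k$, and so $a_k2^k/k\le e^{2k}$. It follows that
\[
\|d_k\|\le C\exp(-c\,a_k2^k/k).
\]
Finally, $\int|y\,d_k(y)|\,dy\le\int|y\chi(y)|\,dy+\|\chi\|_1\,\E S\le C$. Therefore $\|d_k\|_1\le\sqrt{2Y}\,\|d_k\|+C/Y$ for all $Y>0$, which gives $\|d_k\|_1\le C\|d_k\|^{2/3}$. Together with \eqref{eq:reduce}, this proves (c).
\end{proof}

\end{document}
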